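# The Optimal Order of Affinity Tensors for High-Dimension-Low-Sample-Size Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— Tensor spectral clustering (TSC) compares several samples at once, in the hope of separating high-dimension-low-sample-size (HDLSS) data that pairwise similarities cannot separate. However, it has not been known when this hope is justified or which order is needed. This article answers both questions for two Gaussian populations with arbitrary means and arbitrary well-conditioned covariance matrices, given $m=\lfloor n^\gamma\rfloor$ samples in dimension $n$, $0<\gamma<1$. Specifically, one explicit index governs the discriminating power of all distance-based affinity tensors of order $k$. Order $k\ge2$ detects every cluster structure detectable from Euclidean distances if and only if $\gamma\le(2k-2)/(2k-1)$. Thus, pairs suffice up to $n^{2/3}$ samples, triples up to $n^{4/5}$, and quadruples up to $n^{6/7}$. At the sufficient order, a cubic-time spectral algorithm is consistent when the index diverges, and no distance-based method beats random guessing when it vanishes.**

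***Index Terms*— Affinity tensor, high-dimension-low-sample-size (HDLSS) data, information-theoretic limit, similarity measurement, tensor spectral clustering (TSC).**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $m$, $n$ | Sample size and feature dimension. |
| $x_i$, $z_i$ | $i$th sample and its label in $\{-1,1\}$. |
| $\mu_\pm$, $\Sigma_\pm$ | Means and covariance matrices of the populations. |
| $d_{ij}$, $G$ | Euclidean distance and Gram matrix. |
| $\rho_k$, $I_k$ | Discriminating power and separation index of order $k$. |
| $k_\gamma$ | Least integer $k\ge2$ with $\gamma\le(2k-2)/(2k-1)$. |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or operator norm, and Frobenius norm. |
| $\circ$ | Entrywise product. |

## I. Introduction

Spectral clustering [2] groups samples by the leading eigenvectors of a matrix of pairwise similarities. On HDLSS data, the underlying distances concentrate around constants [3], and the similarities lose their contrast. TSC responds by measuring the similarity of several samples together [4], [5], [6].

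Recently, Hu, Qi, Cheung, and Cai [1] identified the design of these multiwise similarities as the main unresolved issue for HDLSS data. They built a fourth-order tensor from anchor-based distances and studied its entries when the populations have different limiting locations or overall scales. Nevertheless, suitable pairwise similarities also separate such populations. It is therefore open whether a tensor can succeed where every pairwise similarity fails, and whether four is the right order.

Settling this requires lower bounds for all affinity functions, and a benchmark for what the whole distance matrix reveals. This article supplies both. Its contributions are the following.

1) We bound the discriminating power of every distance-based affinity of order $k$, with no smoothness or degree restriction. Beyond two pairwise terms, it sees only the first $k$ spectral moments of the covariance matrices. We also prove an information-theoretic bound for all distance-based methods (see Section III-A).
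2) We match these bounds with cyclic affinity tensors. The resulting spectral algorithm uses only distances and needs no population parameter (see Section III-B).
3) We show that the optimal order is exactly $k_\gamma$. The hierarchy of orders is strict, with polynomial gaps in sample size (see Sections III-C and IV).

## II. Related Works

### A. High-Dimension-Low-Sample-Size Data Clustering

Sarkar and Ghosh [7] used anchors to turn distance concentration into a clustering tool. Optimal separation conditions for isotropic Gaussian populations were obtained in [8] and [9]. For unequal covariance matrices and $m$ proportional to $n$, pairwise kernels were analyzed in [10] and [11]. The mean, Frobenius, and trace terms of our index agree with the scalings in these works. Yan and Zhang [12] described which moments a pairwise kernel two-sample test detects at each sample size.

One route to lower bounds is to replace the Gram matrix by a Gaussian matrix, but that approximation requires $m\ll n^{1/3}$ [13]. The gains found here begin at $n^{2/3}$. Our bounds hold for every $\gamma<1$, and the covariance matrices need not commute.

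### B. Tensor Spectral Clustering

Guarantees for TSC are known for planted hypergraphs [5] and for points near low-dimensional flats or manifolds [14], [15]. Higher-order statistics also help with many isotropic clusters in moderate dimension [16]. Feldman and Ghazi [17] proved a strict hierarchy for $k$-wise statistical queries using learning problems over finite fields. These results do not determine the order needed for HDLSS mixtures.

Several of our ingredients come from elsewhere. The measure of discriminating power adapts the low-degree correlation of Schramm and Wein [18], with complexity counted in samples as in [19]. Averages over increasing cycles are due to Kong and Valiant [20], who used them to estimate a spectrum. Orthogonal invariant theory was applied to low-degree inference in [21]. The main new step is Lemma 1, a recursion of Schwinger–Dyson type that applies to arbitrary square-integrable functions of the Gram matrix.

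## III. Method

Section III-A bounds what an affinity tensor can achieve. Section III-B constructs tensors that meet the bound. Section III-C derives the optimal order and the computational cost.

### A. Asymptotic Limits of Affinity Tensors

Consider first independent centered Gaussian features in three equal groups. Let their variances be $(1+\delta,2-2\delta,3+\delta)$ in one population and $(1-\delta,2+2\delta,3-\delta)$ in the other, with $\delta=n^{-1/4}$. The populations share their location, $\operatorname{tr}\Sigma_\pm$, and $\operatorname{tr}\Sigma_\pm^2$. We will see that pairwise similarities are blind to them for all $\gamma<1$, whereas triples separate them once $\gamma>3/4$. The general setting is as follows.

*Assumption 1:* The constants $\gamma\in(0,1)$ and $\kappa\ge1$ are fixed, and $n\to\infty$.

1) There are $m=\lfloor n^\gamma\rfloor$ independent pairs $(x_i,z_i)$, with $z_i$ uniform on $\{-1,1\}$.
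2) Given $z_i=\pm1$, we have $x_i\sim\mathcal N(\mu_\pm,\Sigma_\pm)$. The parameters may vary arbitrarily with $n$.
3) All eigenvalues of $\Sigma_\pm$ lie in $[1/\kappa,\kappa]$.

Place the origin at $(\mu_++\mu_-)/2$, and let $G_{ij}=\langle x_i,x_j\rangle$. The distances within any group of samples are functions of its Gram matrix. The accuracy of a labeling $\hat z\in\{-1,1\}^m$ is $\mathrm{ACC}=\frac12+\frac{|\langle\hat z,z\rangle|}{2m}$.

A tensor can be useful even when its individual entries do not discriminate, since TSC adds many entries together. We therefore evaluate such sums, and we give them the true labels of all anchors.

*Definition 1 (Discriminating Power):* A **score of order $k$** for sample 1 is a sum

$$F=\sum_{\mathcal S\subset\{2,\dots,m\},\ |\mathcal S|=k-1} f_{\mathcal S}\big((G_{ab})_{a,b\in\mathcal S\cup\{1\}},\,(z_a)_{a\in\mathcal S}\big).\tag{1}$$

The terms are arbitrary square-integrable functions and may depend on $n$ and on the populations. Set

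$$\rho_k=\sup_{F\ne0}\frac{(\mathbb E\,z_1F)^2}{\mathbb EF^2}.$$

Order $k$ is **discriminating** if $\rho_k\to1$ and **blind** if $\rho_k\to0$.

Equivalently, $1-\rho_k$ is the least mean squared error in predicting a label by such a score. The definition also bears on the eigenmatrices used in [1] and [6]. Let $\mathcal T_{ijab}$ be a function of the distances among four distinct samples, and zero on repeated indices. With $V=zz^\top$ and $(\mathcal T\cdot V)_{ij}=\sum_{a,b}\mathcal T_{ijab}V_{ab}$, the variable $z_j(\mathcal T\cdot V)_{ij}$ is a fourth-order score for sample $i$. Hence,

$$|\mathbb E\langle V,\mathcal T\cdot V\rangle|\le\sqrt{\rho_4}\,\|V\|_F\,(\mathbb E\|\mathcal T\cdot V\|_F^2)^{1/2}.$$

When order four is blind, every such tensor maps the ideal eigenmatrix to an asymptotically uncorrelated matrix.

*Definition 2 (Separation Index):* For $k\ge2$, let

$$I_k=\frac{m\|\mu_+-\mu_-\|^4}{n}+\frac{m\|\Sigma_+-\Sigma_-\|_F^4}{n^2}+\sum_{p=1}^k\frac{m^{p-1}}{n^p}\big(\operatorname{tr}\Sigma_+^p-\operatorname{tr}\Sigma_-^p\big)^2.\tag{2}$$

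The term $p=1$ compares the overall scales. Each further order adds one spectral moment.

*Theorem 1 (Limits of Distance-Based Clustering):* Under Assumption 1, the following hold for large $n$, with $C$ depending only on $\gamma$, $\kappa$, and $k$.

1) For every fixed $k\ge2$, $\ \rho_k\le C(I_k+m^{-1/2})$.
2) Every labeling computed from the distance matrix, or from $G$, satisfies
$$\mathbb E(2\,\mathrm{ACC}-1)^2\le C(I_{k_\gamma}+m^{-1})^{1/4}.$$

*Proof:* See Section C of the Supplementary Material below. □

The second statement covers tensors of unbounded order, with any normalization, sampling, or postprocessing based on distances.

### B. Discriminating Affinity Tensors via Anchor Cycles

Take disjoint sets $\mathcal A$ of target samples and $\mathcal B$ of anchor samples. Let $\tilde x_i$ be $x_i$ minus the mean of its own set. Arrange $\mathcal B$ into $m'=\lfloor|\mathcal B|/2\rfloor$ disjoint pairs, and let $y_a$ be the difference of the $a$th pair divided by $\sqrt2$. These differences remove the need to know the origin. All inner products used below are computable from distances, because

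$$\Big\langle\sum_iu_ix_i,\sum_jw_jx_j\Big\rangle=-\frac12\sum_{i,j}u_iw_jd_{ij}^2\quad\text{if }\sum_iu_i=\sum_jw_j=0.$$

*Definition 3 (Cyclic Affinity Tensor):* For $i\in\mathcal A$ and $j\ge1$, let

$$\mathcal C_{i,a_1,\dots,a_j}=\langle\tilde x_i,y_{a_1}\rangle\langle y_{a_1},y_{a_2}\rangle\cdots\langle y_{a_j},\tilde x_i\rangle.$$

The normalized degrees are $s_i^{(0)}=\|\tilde x_i\|^2/\sqrt n$ and

$$s_i^{(j)}=\frac{m^{j/2}}{n^{(j+1)/2}}\binom{m'}{j}^{-1}\sum_{a_1<\dots<a_j}\mathcal C_{i,a_1,\dots,a_j}.\tag{3}$$

Let $H$ denote the centering matrix of the appropriate size, and let $P=[\langle\tilde x_i,\tilde x_b\rangle]_{i\in\mathcal A,b\in\mathcal B}$. Put

$$K_1=\frac{P}{\sqrt{nm}},\qquad K_2=\frac{H(P\circ P)H}{n\sqrt m},\qquad u_j=\frac{Hs^{(j)}}{\sqrt m}.$$

The high-order affinity matrix is

$$W=(K_1K_1^\top)^{2k}+K_2K_2^\top+\sum_{j=0}^{k-1}u_ju_j^\top.\tag{4}$$

The power $2k$ lets a strong location difference dominate the noise that it creates in the other terms.

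**Algorithm 1** Cyclic TSC

> **Input:** The distances $d_{ij}$ and an order $k$.
>
> **Output:** Labels $\hat z$.
>
> **Step 1:** Split the samples into three folds of nearly equal size.
>
> **Step 2:** With fold 3 as $\mathcal B$ and the rest as $\mathcal A$, label $\mathcal A$ by the signs of the leading eigenvector of (4).
>
> **Step 3:** Repeat with fold 1 as $\mathcal B$.
>
> **Step 4:** Orient the second labeling to agree with the first on most of fold 2, and use it to label fold 3.

*Theorem 2 (Attainability):* Under Assumption 1, fix $k\ge2$.

1) Order $k$ is blind if and only if $I_k\to0$.
2) If $I_k\to\infty$, then order $k$ is discriminating, and Algorithm 1 has $\mathrm{ACC}\xrightarrow{P}1$.

*Proof:* See Section D of the Supplementary Material. □

### C. Optimal Order and Complexity Analysis

*Theorem 3 (Optimal Order):* Fix $k\ge2$ and $\gamma\in(0,1)$.

1) Suppose $\gamma\le(2k-2)/(2k-1)$. Under Assumption 1, if order $k$ is blind, then every distance-based method has $\mathrm{ACC}\xrightarrow{P}1/2$.
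2) Suppose $\gamma>(2k-2)/(2k-1)$. There are populations satisfying Assumption 1, with $\kappa=k+2$, for which order $k$ is blind and order $k+1$ is discriminating. On them, Algorithm 1 with order $k+1$ has $\mathrm{ACC}\xrightarrow{P}1$.

*Proof:* See Section E of the Supplementary Material. □

| Range of $\gamma$ | $(0,\frac23]$ | $(\frac23,\frac45]$ | $(\frac45,\frac67]$ | $(\frac67,\frac89]$ |
|---|---|---|---|---|
| Optimal order $k_\gamma$ | 2 | 3 | 4 | 5 |

The cyclic tensors need not be stored. Let $g_i=(\langle y_a,\tilde x_i\rangle)_a$, and let $T$ be the strictly upper triangular part of $[\langle y_a,y_b\rangle]$. As in [20], the sum in (3) equals $g_i^\top T^{j-1}g_i$. Given the distances, Algorithm 1 therefore takes $\mathcal O(km^3)$ operations and $\mathcal O(m^2)$ memory.

## IV. Examples and Results

The results in this section are analytical.

### A. Populations That Separate Consecutive Orders

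Take independent centered features in groups $g=0,\dots,k$, each of size $\lfloor n/(k+1)\rfloor$. Give group $g$ the variances

$$1+g\pm\delta(-1)^g\binom kg\tag{5}$$

in the two populations, where $\delta\to0$. Any remaining features have variance 1. Section E of the Supplementary Material shows that

$$I_k\asymp m\delta^4,\qquad I_{k+1}\asymp m\delta^4+\delta^2m^k/n^{k-1}.\tag{6}$$

For $\delta=n^{-1/4}$, order $k$ is blind at every $\gamma<1$, while order $k+1$ succeeds for $\gamma>1-1/(2k)$. The case $k=2$ is the example of Section III-A. For $k=4$ and $\gamma>7/8$, the data can be clustered from distances, although all distance-based fourth-order affinities are blind.

### B. Populations for Which Pairs Suffice

If $\Sigma_+$ and $\Sigma_-$ have the same eigenvalues, then $I_k=I_2$ for all $k$. This includes every location mixture with a common covariance matrix under Assumption 1. For the Gaussian populations SD-1 of [1], we have $I_2\ge mn$, so order two is already discriminating.

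## V. Conclusion

For two well-conditioned Gaussian populations, multiwise similarities can succeed where all pairwise ones are blind exactly when $\gamma>2/3$. The optimal order grows without bound as $\gamma\to1$, and cyclic affinities attain it.

Three limitations remain. First, the optimal error is not determined when the index stays between positive constants. Second, the fixed-order bound concerns the mean squared error of the sums (1). Some such restriction is necessary, since unrestricted processing of a pairwise matrix can rebuild every tensor. Third, non-Gaussian populations and diverging eigenvalues are outside the model.

# Supplementary Material

## A. Notation and Standard Facts

Throughout, $n$ is large. Constants depend only on $\gamma$, $\kappa$, and fixed integers such as $k$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.

Write $\mu_\pm=\pm\mu$ and $\Sigma_\pm=\Sigma\pm\Delta$. Define

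$$\alpha=\sqrt{m/n},\qquad\theta=\alpha\|\mu\|^2,\qquad\eta=\frac{\alpha\|\Delta\|_F^2}{\sqrt n},\qquad\beta_j=\frac{\alpha^j\operatorname{tr}(\Delta\Sigma^j)}{\sqrt n},$$

and let $J_k=\theta^2+\eta^2+\sum_{j<k}\beta_j^2$. Expansion gives

$$\operatorname{tr}\Sigma_+^{j+1}-\operatorname{tr}\Sigma_-^{j+1}=2(j+1)\operatorname{tr}(\Delta\Sigma^j)+O(\|\Delta\|_F^2),$$

with no error term for $j=0$. Hence, $I_k\asymp J_k$.

By Cauchy–Schwarz, $\beta_j^2\le C\alpha^{2j}\|\Delta\|_F^2=C(m^{2j-1}/n^{2j-2})^{1/2}\eta$. This is at most $C\eta$ for $j\ge k_\gamma$. Thus, for every fixed $L$,

$$J_L\le J_{k_\gamma}+C\eta.\tag{7}$$

We use the following published facts.

**F1** [22]. Every $O(n)$-invariant tensor is a linear combination of products of Kronecker deltas, indexed by pairings of its slots. An $SO(n)$-invariant tensor of order less than $n$ is $O(n)$-invariant.

**F2** [22]. Let $Q$ range over $e_se_t^\top-e_te_s^\top$, $s<t$. For a tensor $f$, put
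$$(R_Qf)[v_1,\dots,v_p]=\sum_if[v_1,\dots,Qv_i,\dots,v_p].$$
The Casimir operator $\sum_QR_Q^*R_Q$ acts on an irreducible component of highest weight $\lambda$ as $\sum_i\lambda_i(\lambda_i+n-2i)$. Its kernel consists of the $SO(n)$-invariant tensors, and its other eigenvalues are at least $n-1$.

**F3** [23]. For a standard Gaussian vector $g$ and $F\in L^2$, the function $\varphi(h)=\mathbb EF(g+h)$ satisfies $\sum_p\|\nabla^p\varphi(0)\|_F^2/p!=\|F\|_2^2$. A polynomial $F$ of degree $d$ in Gaussian variables satisfies $\|F\|_p\le C_{d,p}\|F\|_2$.

**F4** [24]. A matrix with at most $m$ rows and columns and independent centered entries of bounded fourth moment has expected operator norm $O(\sqrt m)$.

## B. A Recursion for Functions of the Gram Matrix

In this section, $x_a\sim\mathcal N(\nu_a,S_a)$ are independent, and the spectra of the $S_a$ lie in $[1/(2\kappa),2\kappa]$. Let $F\in L^2$ be a function of their Gram matrix. Set

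$$\varphi(h_1,\dots,h_m)=\mathbb EF(x_1+h_1,\dots,x_m+h_m).$$

For $\mathbf a\in\{1,\dots,m\}^p$, let $f(\mathbf a)=\nabla_{h_{a_1}}\otimes\dots\otimes\nabla_{h_{a_p}}\varphi(0)\in(\mathbb R^n)^{\otimes p}$. After whitening, F3 gives

$$\sum_{\mathbf a}\|f(\mathbf a)\|_F^2\le p!\,(2\kappa)^p\|F\|_2^2.\tag{8}$$

Let $\Pi$ be the orthogonal projection onto $O(n)$-invariant tensors.

*Lemma 1 (Recursion):* For $p<n$, there are linear maps $U(\nu)$ and $V(S)$, lowering the tensor order by one and two, respectively, such that

$$f(\mathbf a)=\Pi f(\mathbf a)+\sum_{b=1}^m\big[U(\nu_b)f(\mathbf a,b)+V(S_b)f(\mathbf a,b,b)\big].\tag{9}$$

They do not depend on $F$. They depend linearly and $O(n)$-equivariantly on $\nu\in\mathbb R^n$ and $S\in\mathbb R^{n\times n}$, and

$$\|U(\nu)\|\le C\|\nu\|/\sqrt n,\qquad\|V(S)\|\le C\|S\|/\sqrt n.$$

*Proof:* Since $F\in L^2$, its expectation is smooth in the Gaussian parameters near their given values. Its derivative in $S_b$ is $\frac12\nabla_{h_b}^2\varphi$. The expectation is unchanged when every $(\nu_b+h_b,S_b)$ is replaced by $(O(\nu_b+h_b),OS_bO^\top)$ with $O$ orthogonal. Differentiating along $O=e^{tQ}$ gives

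$$\sum_b\big[\langle Q(\nu_b+h_b),\nabla_{h_b}\varphi\rangle+\langle QS_b,\nabla_{h_b}^2\varphi\rangle\big]=0.$$

Now differentiate in $h_{a_1},\dots,h_{a_p}$ at zero:

$$R_Qf(\mathbf a)=-\sum_b\big\{f(\mathbf a,b)[\,\cdot\,,Q\nu_b]+f(\mathbf a,b,b)[\,\cdot\,,QS_b]\big\}.\tag{10}$$

Here, the brackets contract the last one or two slots.

Let $R$ be the map $f\mapsto(R_Qf)_Q$, and let $R^+$ be its pseudoinverse. By F1 and F2, $R^+R=\mathrm{Id}-\Pi$ and $\|R^+\|\le(n-1)^{-1/2}$. Define

$$U(\nu)g=-R^+\big(g[\,\cdot\,,Q\nu]\big)_Q,\qquad V(S)g=-R^+\big(g[\,\cdot\,,QS]\big)_Q.$$

Applying $R^+$ to (10) proves (9). The norm bounds follow, slice by slice, from

$$\sum_Q\langle w,Q\nu\rangle^2\le\|w\|^2\|\nu\|^2,\qquad\sum_Q\langle A,QS\rangle^2\le2\|A\|_F^2\|S\|^2.$$

The matrices $Q$ form an orthonormal basis of the skew-symmetric matrices for a conjugation-invariant inner product. Hence, $R$, $R^+$, $U$, and $V$ are equivariant. □

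We call the maps $U(\nu)$ and $V(S)$ **letters**.

*Lemma 2 (Structure):* Let $Y\in(\mathbb R^n)^{\otimes p}$ be obtained by applying $l$ letters to an invariant tensor $q$, with $p$ and $l$ fixed. Then $Y$ is a sum of $O(1)$ terms. Each term is a coefficient of size $O(n^{-l/2}\|q\|_F)$ times a tensor product of factors of the forms

$$\frac{\operatorname{tr}S}{n},\qquad\nu^\top S\nu',\qquad S\nu,\qquad\frac{S}{\sqrt n}.\tag{11}$$

The last two forms occupy one and two slots of $Y$. Here, $\nu,\nu'$ are vector arguments of letters, and each $S$ is a possibly empty product of matrix arguments or their transposes. Every letter is used exactly once in each term.

*Proof:* The tensor $Y$ is a multilinear equivariant function of the $l$ arguments. By F1, $Y=\sum_\pi c_\pi Y_\pi$, where $\pi$ pairs the output slots and the slots of the arguments, and $c_\pi$ does not depend on the arguments.

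Each pairing splits into chains, which give the four forms in (11) without their normalizations. Suppose $\pi$ has $c$ closed chains and $e$ chains joining two output slots. We must prove

$$|c_\pi|\le Cn^{-l/2-c-e/2}\|q\|_F.\tag{12}$$

Assign disjoint blocks of coordinates to the pairs of $\pi$. Use blocks of size $N=\lfloor n/(p+2l)\rfloor$ on these $c+e$ chains, and blocks of size one on the others. For each vector argument, choose the unit vector of its block. For each matrix argument, choose the identity map between the blocks of its two slots. All arguments have norm one, so $\|Y\|_F\le Cn^{-l/2}\|q\|_F$.

Restrict each output index to its assigned block. Every $Y_{\pi'}$ with $\pi'\ne\pi$ then vanishes, since it pairs two slots supported on disjoint blocks. The restriction of $Y_\pi$ has Frobenius norm $N^{c+e/2}$. This proves (12). □

## C. Proof of Theorem 1

Let $\Delta_0=\Delta-(\operatorname{tr}\Delta/n)\mathrm{Id}$. For $t\in[-1,1]$, let $\mathbb P_t$ be the law under which

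$$x_1\sim\mathcal N\big(t\mu,\ \Sigma_+-(1-t)\Delta_0\big),$$

while the other samples and labels keep their distribution. Write $p_t$ for this density of $x_1$, and put $\Lambda_{r,t}=(\partial_t^rp_t/p_t)(x_1)$. Let $\xi=m^{-1/4}$ and $L_0=\lceil4/(1-\gamma)\rceil$.

*Lemma 3 (Derivative Bounds):* Let $F\in L^2(\mathbb P_t)$ be a function of $G$ and $z_2,\dots,z_m$. For fixed $r\ge1$,

$$|\mathbb E_t[F\Lambda_{r,t}]|\le C_r\,\varepsilon^r\|F\|_{L^2(\mathbb P_t)}$$

in each of the following cases.

(a) $J_k\le1$, $F$ has the form (1) with terms in $L^2(\mathbb P_t)$, and $\varepsilon^2=J_k+\xi^2$.

(b) $J_k\le1$, $F$ is a single term of (1), and $\varepsilon=\xi$.

(c) $J_{L_0}\le1$, $r=1$, $F$ is arbitrary, and $\varepsilon^2=J_{L_0}+\xi^2$.

*Proof:* In all cases, $\theta,\eta,|\beta_0|\le1$. Therefore,

$$\|\Delta\|_F/\sqrt n\le\xi,\qquad\|\mu\|^2/\sqrt n\le\xi^2,\qquad|\operatorname{tr}\Delta|/n\le n^{-1/2}\le\xi.\tag{13}$$

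We condition on $z_2,\dots,z_m$ and prove a uniform bound, which can then be averaged. By (13), Section B applies. Every mean has norm at most $\|\mu\|$, and every covariance matrix is within $3\|\Delta\|_F$ of $\Sigma$ in Frobenius norm.

*Step 1: Expansion.* The Gaussian heat equation gives

$$\mathbb E_t[F\Lambda_{r,t}]=\big(\langle\mu,\nabla_{h_1}\rangle+\tfrac12\langle\Delta_0,\nabla_{h_1}^2\rangle\big)^r\varphi(0).$$

It suffices to bound the contraction of $f(1,\dots,1)$ with a tensor product of $r$ **test factors**, each equal to $\mu$ or $\Delta_0$. This product has Frobenius norm $O(n^{r/2})$.

Iterate (9) to depth $L=\lceil4r/(1-\gamma)\rceil$. By Lemma 1, (8), and Cauchy–Schwarz over the $m^L$ index tuples, the remainder has norm at most

$$C\big(\alpha(1+\|\mu\|)\big)^L\|F\|_2\le C\alpha^{L/2}\|F\|_2\le Cn^{-r}\|F\|_2.$$

Its contribution is $O(\xi^r\|F\|_2)$.

Every other term consists of $l<L$ letters, with sample indices $\mathbf b=(b_1,\dots,b_l)$, applied to an invariant tensor $q(\mathbf b)$. Fix the types of the letters, and let $N_l$ be the number of tuples with $q(\mathbf b)\ne0$. By (8),

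$$\sum_{\mathbf b}\|q(\mathbf b)\|_F\le C\sqrt{N_l}\,\|F\|_2.$$

Apply Lemma 2 and contract with the test factors. Each term becomes a product of scalar **components**. A component is either a trace or a path with a vector at each end.

*Step 2: Weights.* Give a component with $j$ letters the weight $w(j)$ defined as follows.

- In case (a), $w(j)=\alpha^j$ for $j<k$, and $w(j)=\alpha^jm^{-1/2}$ for $j\ge k$.
- In case (b), $w(j)=n^{-j/2}$.
- In case (c), $w(j)=\alpha^j$.

We claim that $\sqrt{N_l}\,n^{-l/2}$ is at most $C$ times the product of the weights. In cases (b) and (c), this follows from $N_l\le k^l$ and $N_l\le m^l$, respectively.

In case (a), $f(\mathbf a)$ vanishes if $\mathbf a$ contains $k$ distinct indices other than 1. Thus, $N_l\le Cm^{\min(l,k-1)}$. If $h\ge1$ components have at least $k$ letters, then $l\ge hk\ge k-1+h$. Hence, $N_l\le Cm^{l-h}$, which proves the claim.

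*Step 3: Components.* It remains to show that a weighted component with $r'$ test factors is $O(\varepsilon^{r'})$. Let it contain $j$ letters and $s$ copies of $\Delta_0$.

- A trace with $s=0$ is $O(1)$.
- A trace with $s\ge2$ is at most $C(\|\Delta\|_F/\sqrt n)^s\le C\xi^s$ in absolute value.
- A trace with $s=1$ equals $\operatorname{tr}(\Delta_0S)/\sqrt n$, where $S$ is a product of $j$ covariance matrices. It vanishes for $j=0$. For $j\ge1$,
$$\operatorname{tr}(\Delta_0S)=\operatorname{tr}(\Delta\Sigma^j)+O(|\operatorname{tr}\Delta|+\|\Delta\|_F^2).$$
In case (c), and in case (a) with $j<k$, the weighted value is thus $O(|\beta_j|+|\beta_0|+\eta)=O(\varepsilon)$. Otherwise, $w(j)\le n^{-1/2}$, and the weighted value is $O(\|\Delta\|_F/\sqrt n)=O(\xi)$.
- A path whose two ends are test factors contains $s+1$ factors $S/\sqrt n$. It is $O(\|\mu\|^2n^{-(s+1)/2})=O(\xi^{s+2})$.
- A path with $v\le1$ test ends has $j\ge1$ and contains $\max(s+v-1,0)$ factors $S/\sqrt n$. Since $w(j)\|\mu\|^2\le w(1)\|\mu\|^2\le\varepsilon\le\sqrt2$, its weighted value is $O(\varepsilon^{s+v})$.

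Multiplying these bounds proves the lemma. □

Let $\mathbb P^\pm$ be the law given $z_1=\pm1$. Then $\mathbb P_1=\mathbb P^+$. Under $\mathbb P_{-1}$, the covariance of $x_1$ is $\Sigma_-+b\,\mathrm{Id}$, where $b=2\operatorname{tr}\Delta/n$. Let $\mathcal R=d\mathbb P_{-1}/d\mathbb P^-$, and let $\omega_i$ be the eigenvalues of $b\Sigma_-^{-1}$. If $|\beta_0|\le1$, then for $a\in\{2,4\}$,

$$\mathbb E^-\mathcal R^a=\prod_i(1+\omega_i)^{(1-a)/2}\big(1-(a-1)\omega_i\big)^{-1/2}=e^{O(\beta_0^2)}.$$

Consequently,

$$\|\mathcal R\|_{L^4(\mathbb P^-)}\le C,\qquad|\mathbb E_{-1}F-\mathbb E^-F|\le C|\beta_0|\,\|F\|_{L^2(\mathbb P^-)}.\tag{14}$$

*Proof of Statement 2:* By (7), the statement is trivial unless $J_{k_\gamma}\le1$ and $J_{L_0}\le1$. Let $F$ be a function of $G,z_2,\dots,z_m$ with $|F|\le1$. Integrating Lemma 3(c) over $t$, and using (14) and (7), gives

$$|\mathbb E\,z_1F|\le C(J_{L_0}+m^{-1/2})^{1/2}\le C(J_{k_\gamma}+m^{-1})^{1/4}.$$

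The same holds with any sample $i$ in place of sample 1. For $j\ne i$, take $F=\hat z_i\hat z_jz_j$. The statement follows from

$$\mathbb E(2\,\mathrm{ACC}-1)^2=\frac1m+\frac1{m^2}\sum_{i\ne j}\mathbb E[z_i\hat z_i\hat z_jz_j].\qquad\square$$

*Proof of Statement 1:* Assume $J_k\le1$, and put $\varepsilon^2=J_k+\xi^2$. A score may have a very large variance under an intermediate $\mathbb P_t$. We handle this by truncation and a Taylor expansion at $t=1$.

Averaging over permutations of samples $2,\dots,m$ preserves $\mathbb E\,z_1F$ and does not increase $\mathbb EF^2$. We may therefore assume that $\mathbb EF^2=1$ and that $F$ sums one symmetric function $\psi$ over the $N\le n^k$ subsets $\mathcal S$. Given sample 1 and their common labeled anchors, any two distinct summands are independent and identically distributed. Their product thus has nonnegative expectation, so $\mathbb E\psi^2\le1$. In particular, $F$ and $\psi$ have second moments at most 2 under $\mathbb P^\pm$.

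Let $\bar\Lambda_r$ be the $\mathbb P_1$-conditional expectation of $\Lambda_{r,1}$ given the arguments of $\psi$. Lemma 3(b) gives $\|\bar\Lambda_r\|_2\le C_r\xi^r$. The first display of Step 1 and (8), which do not require invariance, give $\|\Lambda_{r,1}\|_2\le C_rn^{r/2}$. Hence, $\|\bar\Lambda_r\|_4\le C_rn^{r/2}$ by F3.

Put $\vartheta=\gamma/4$ and $1/p=(1-\vartheta)/2+\vartheta/4$. Interpolation yields

$$\|\bar\Lambda_r\|_p\le C_r\big(\xi^{1-\vartheta}n^{\vartheta/2}\big)^r\le C_r.\tag{15}$$

The exponent $p\in(2,4)$ does not depend on $r$. Let $p'<2$ be its conjugate.

Set $\tilde\psi=\psi\mathbf 1\{|\psi|\le n^D\}$, and let $\tilde F$ be the corresponding sum. Under $\mathbb P^\pm$, we have $\|\psi-\tilde\psi\|_{p'}^{p'}\le2n^{-D(2-p')}$. Fix $D$ so that $N\|\psi-\tilde\psi\|_{p'}=O(1/n)$. Hölder's inequality, (14), and (15) give

$$|\mathbb E_{\pm1}(F-\tilde F)|\le C/n,\qquad|\mathbb E_1[(F-\tilde F)\Lambda_{r,1}]|\le C_r/n.$$

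Next, fix an integer $r_0$ with $Nn^D\xi^{r_0}=O(1/n)$. Applying Lemma 3(b) to each summand shows that the $r_0$th derivative of $t\mapsto\mathbb E_t\tilde F$ is $O(1/n)$ on $[-1,1]$. Taylor's formula now gives

$$\mathbb E_{-1}F-\mathbb E_1F=\sum_{r=1}^{r_0-1}\frac{(-2)^r}{r!}\mathbb E_1[F\Lambda_{r,1}]+O(1/n).$$

The right side is $O(\varepsilon)$ by Lemma 3(a). Together with (14), this proves $|\mathbb E\,z_1F|\le C\varepsilon$. □

## D. Proof of Theorem 2

Let $M=\Sigma+\mu\mu^\top$, the second moment matrix of a sample. All but one of its eigenvalues are at most $\kappa$, and $\|M\|\le C(1+\theta)/\alpha$. Hence,

$$\operatorname{tr}M^{2j+2}\le Cn\alpha^{-2j}(1+\theta)^{2j+2}.\tag{16}$$

*Lemma 4 (Cycle Averages):* Let $y_1,\dots,y_{m'}$, with $m/7\le m'\le m$, be independent copies either of a sample or of a difference of two samples divided by $\sqrt2$. Put $\hat M_0=\mathrm{Id}$ and

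$$\hat M_j=\binom{m'}j^{-1}\sum_{a_1<\dots<a_j}y_{a_1}y_{a_1}^\top\cdots y_{a_j}y_{a_j}^\top.$$

Let $x,x'$ be further independent samples, and let $z$ be the label of $x$. Then

$$\alpha^jn^{-1/2}\,x^\top\hat M_jx=c_j+b_jz+\zeta,$$

where $c_j,b_j$ are deterministic, $|b_j-\beta_j|\le C(1+\theta)^j/\sqrt n$, and $\mathbb E[\zeta\mid z]=0$. Both $\zeta$ and $\alpha^jn^{-1/2}x^\top\hat M_jx'$ have $L^2$ norm at most $C(1+\theta)^{j+1}$.

*Proof:* Write $y_ay_a^\top=M+D_a$, so that $\mathbb ED_a=0$, and expand the products. Let $x''$ be $x$ or $x'$. A fixed choice of $l\ge1$ positions for the $D$ factors gives a weighted sum of the variables

$$x^\top M^{j_0}D_{a_1}M^{j_1}\cdots D_{a_l}M^{j_l}x'',\qquad a_1<\dots<a_l,\quad\sum_ij_i=j-l.$$

These variables are orthogonal. The weights are nonnegative, sum to one, and are $O(m^{-l})$.

Centering in each $y_a$ is an orthogonal projection. Thus, replacing every $D_a$ by $y_ay_a^\top$ can only increase the second moment of one such variable. The result is a product of $l+1$ bilinear forms, each in two independent vectors. Given all labels, these vectors are Gaussian with second moment matrices at most $2M$. By Hölder's inequality, F3, and (16), the weighted sum has second moment at most

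$$Cm^{-l}\prod_{i=0}^l\operatorname{tr}M^{2j_i+2}\le Cn\alpha^{-2j}(1+\theta)^{2j+2}.$$

For $l=0$, both $\mathbb E(x^\top M^jx')^2$ and $\operatorname{Var}(x^\top M^jx\mid z)$ are at most $C\operatorname{tr}M^{2j+2}$. Finally,

$$\mathbb E[x^\top\hat M_jx\mid z]=\operatorname{tr}M^{j+1}+z\operatorname{tr}(\Delta M^j).$$

The matrix $M^j-\Sigma^j$ is a sum of $j$ matrices of rank at most one and norm $O(\|M\|^j)$. This gives the bound on $b_j-\beta_j$. □

*Discriminating power:* If a score has $\mathbb E[F\mid z_1]=bz_1$ and $\mathbb E(F-bz_1)^2\le\sigma^2$, then $\rho_k\ge b^2/(b^2+\sigma^2)$. We use three kinds of scores.

- The score $\frac{\alpha}{m-1}\sum_{a>1}z_aG_{1a}$ has $b=\theta$ and $\sigma^2\le C\alpha^2(\|\mu\|^2+n/m)\le C(1+\theta)$.
- The score $\frac{\sqrt m}{n}\big[\frac1{m-1}\sum_{a>1}z_aG_{1a}^2-\operatorname{tr}(\Delta M)\big]$ has $b=\eta$, since $\mathbb E[z_ax_ax_a^\top]=\Delta$. Conditioning on $x_1$ gives
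$$\sigma^2\le C\frac m{n^2}\Big[\frac{(\operatorname{tr}M^2)^2}{m}+n+\|\mu\|^2\Big]\le C(1+\theta)^4.$$
- For $j<k$, Lemma 4 with anchors $x_2,\dots,x_m$ gives, after subtracting $c_j$, a score with $b=b_j$ and $\sigma^2\le C(1+\theta)^{2j+2}$.

Along any subsequence with $\theta\to\infty$, the first score gives $\rho_k\to1$. Along any subsequence with bounded $\theta$, the three kinds give $\rho_k\ge J_k/(C+J_k)-o(1)$, where $C$ may depend on the bound. Therefore, $J_k\to\infty$ implies $\rho_k\to1$, and $\rho_k\to0$ implies $J_k\to0$. Theorem 1 gives the converse of the last implication.

*Consistency of Algorithm 1:* Consider one run. Write $x_i=z_i\mu+e_i$, and let $v=Hz_{\mathcal A}/\|Hz_{\mathcal A}\|$ and $v'=Hz_{\mathcal B}/\|Hz_{\mathcal B}\|$. The number $c=\|Hz_{\mathcal A}\|\|Hz_{\mathcal B}\|/m$ converges in probability to a positive constant.

Let $Z=[\langle e_i,e_b\rangle]_{i\in\mathcal A,b\in\mathcal B}$. Condition on all labels and on $(e_b)_{b\in\mathcal B}$, and denote this conditional expectation by $\mathbb E'$. The rows of $Z$ are then independent centered Gaussian vectors with covariance at most $\tau^2\mathrm{Id}$, where $\tau^2=\kappa\|[e_b]_{b\in\mathcal B}\|^2=O_P(n)$.

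Let $Z'$ be a conditionally independent copy, and let $\Gamma,\Gamma'$ be independent standard Gaussian matrices. Adding independent centered Gaussian noise to $Z$ produces $\tau\Gamma$. Also, $Z\circ Z-Z'\circ Z'=(Z+Z')\circ(Z-Z')$ has the law of $2Z\circ Z'$. Jensen's inequality and F4 give

$$\mathbb E'\|Z\|\le C\tau\sqrt m,\qquad\mathbb E'\|Z\circ Z-\mathbb E'(Z\circ Z)\|\le2\tau^2\,\mathbb E\|\Gamma\circ\Gamma'\|\le C\tau^2\sqrt m.\tag{17}$$

The two terms of $P$ that are linear in $\mu$ have norm $O_P(m\|\mu\|)$. Hence,

$$K_1=c\theta\,vv'^\top+O_P(1+\sqrt\theta).\tag{18}$$

The entries of $Z$ have $L^4$ norm $O(\sqrt n)$, and those of $P-Z$ have $L^4$ norm $O((1+\theta)\sqrt{n/m})$. Thus,

$$\|P\circ P-Z\circ Z\|_F=O_P\big(n\sqrt m\,(1+\theta)^2\big).$$

Moreover, $\mathbb E'Z_{ib}^2=e_b^\top(\Sigma+z_i\Delta)e_b$ differs by $O(\sqrt n)$ in $L^2$ from

$$\operatorname{tr}\Sigma^2+(z_i+z_b)\operatorname{tr}(\Delta\Sigma)+z_iz_b\|\Delta\|_F^2.$$

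These differences have total Frobenius norm $O_P(m\sqrt n)=O_P(n\sqrt m)$. Centering on both sides removes the first two terms. With (17), we obtain

$$K_2=c\eta\,vv'^\top+O_P\big((1+\theta)^2\big).\tag{19}$$

Next, $s_i^{(j)}=\alpha^jn^{-1/2}\tilde x_i^\top\hat M_j\tilde x_i$. Up to a term common to all $i$, this quadratic form equals

$$\Big(1-\frac2{|\mathcal A|}\Big)x_i^\top\hat M_jx_i-\frac1{|\mathcal A|}\sum_{a\in\mathcal A\setminus\{i\}}x_a^\top(\hat M_j+\hat M_j^\top)x_i.$$

Lemma 4 and the triangle inequality give

$$u_j=c'\beta_jv+O_P\big((1+\theta)^{j+1}\big),\tag{20}$$

where $c'$ also converges in probability to a positive constant.

Now $W=YY^\top$ with $Y=[(K_1K_1^\top)^k,K_2,u_0,\dots,u_{k-1}]$. Put $\Theta=\theta^{2k}+\eta+\sum_{j<k}|\beta_j|$, which diverges when $I_k$ does. By (18)–(20),

$$Y=vw^\top+O_P\big((1+\theta)^{2k-1/2}\big),$$

where $\|w\|\asymp\Theta$ with probability tending to one. The error is $O_P(\Theta^{1-1/(4k)})=o_P(\Theta)$.

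Hence, $W/\|w\|^2=vv^\top+o_P(1)$ in operator norm, and the leading unit eigenvector is $\pm z_{\mathcal A}/\sqrt{|\mathcal A|}+o_P(1)$. Its signs are wrong on $o_P(m)$ samples, up to a global sign. The two runs share a fold of size about $m/3$, so Step 4 aligns them correctly with probability tending to one. □

## E. Proof of Theorem 3

In statement 1, we have $k\ge k_\gamma$. If order $k$ is blind, Theorem 2 gives $I_{k_\gamma}\le I_k\to0$. Theorem 1 then gives $\mathrm{ACC}\xrightarrow{P}1/2$ for every distance-based method.

For statement 2, use the populations (5). Their eigenvalues lie in $[1/(k+2),k+2]$ for large $n$. The finite difference $\sum_g(-1)^g\binom kg(1+g)^j$ vanishes for $j<k$ and equals $(-1)^kk!$ for $j=k$. Therefore,

$$\theta=\beta_0=\dots=\beta_{k-1}=0,\qquad\eta^2\asymp m\delta^4,\qquad\beta_k^2\asymp\delta^2m^k/n^{k-1},$$

which proves (6).

By hypothesis, $a=\gamma(k-\frac12)-(k-1)$ is positive. Choose $\delta^2=m^{-1/2}n^{-a/2}$. Then $I_k\asymp n^{-a}\to0$ and $I_{k+1}\asymp n^{a/2}\to\infty$. Theorem 2 completes the proof. □
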